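# On Jamming in Feasible Sequential Quadratic Programming with BFGS Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible SQP method of Panier and Tits converges globally if its Hessian estimates are bounded. Its implementation, FSQP, generates these estimates by Powell's damped BFGS formula. We show that the boundedness assumption cannot be removed for this update. There is a problem in three variables, with a strongly convex quadratic objective and two quadratic constraints whose gradients are everywhere independent, on which the iterates converge to a point that is not a KKT point. The run uses exact arithmetic, a specially chosen starting point and the identity as initial matrix. Such an example exists for the published FSQP formulas. It also exists for the basic algorithm with its suggested feasible direction, whenever the tilting coefficient is continuous near zero and vanishes to order greater than two. In contrast, for twice continuously differentiable convex problems with independent active gradients and bounded iterates, the basic algorithm needs no assumption on the matrices.

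**Key words:** constrained optimization, sequential quadratic programming, feasibility, BFGS update, jamming.

**AMS(MOS) subject classifications:** 90C30, 90C53, 65K10.

## 1. Introduction

We are concerned with the problem

$$(P)\qquad \min\ f(x)\quad\text{s.t. } g_j(x)\le 0,\quad j=1,\dots,m,$$

where the functions are smooth on $\mathbb R^n$. Panier and Tits [8] obtain feasible iterates and decreasing objective values by tilting the SQP direction $d^0$ towards a feasible descent direction and searching along an arc. They prove that all accumulation points are Karush-Kuhn-Tucker (KKT) points, provided the Hessian estimates satisfy

$$\sup_k\|H_k\|<\infty. \tag{1.1}$$

Their code FSQP starts from $H_0=I$ and uses the damped BFGS update of Powell [10], which does not enforce (1.1). The question addressed here is whether their theorem remains true for this update without (1.1).

There is a reason, particular to this method, to expect that it does. The tilt forces a fixed decrease of $f$ near any non-KKT point as long as $d^0$ stays away from zero, whatever the matrices are [8, proof of Proposition 3.3, case ii]. This excludes the behavior in the counterexamples of Dai [2], [3] and Mascarenhas [6], [7] for the unconstrained BFGS method, where the iterates cycle with steps that do not tend to zero. There is also no penalty parameter that could diverge, and the quadratic program defining $d^0$ is always consistent. The only possible failure at an accumulation point is *jamming*, in which $d^0$ tends to zero at a non-KKT point.

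We show that jamming occurs, with quadratic functions of three variables (Theorems 3.3 and 4.1; the conditions on the tilt are stated there). The objective is strongly convex, one constraint is convex and the other is concave. The step size is the same at every iteration, and the second order correction is never discarded. We also show that some nonconvexity is needed: on regular convex problems with bounded iterates, the basic algorithm converges without (1.1) (Theorem 3.4).

Jamming of first order feasible direction methods goes back to Wolfe [12]. Powell [11] observed numerically that damping can produce very ill-conditioned matrices. Recent counterexamples for quasi-Newton methods concern unconstrained BFGS-type methods with Wolfe steps [4], the DFP method [5] and nonsmooth functions [13]. We know of no earlier one for the method of [8]. The idea of seeking an orbit that reproduces itself under a linear scaling is taken from [2], [3], [6], [7]. Here the orbit belongs to a singular limit of the algorithm, and the classical Lyapunov-Perron method is used to turn it into a true run. The proof for convex problems builds on the trace argument of Powell [9] (see also [1]).

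Section 2 recalls the algorithm, Section 3 states the results, and Section 4 treats the FSQP formulas. Section 5 lists what remains open. The proofs are collected in an appendix.

## 2. The algorithm

As in [8], we assume the following.

**A1.** The feasible set $X$ is nonempty.

**A2.** The functions $f$ and $g_j$ are continuously differentiable.

**A3.** At each point of $X$, the gradients of the active constraints are linearly independent.

We write $L(x,\mu)=f(x)+\sum_j\mu_jg_j(x)$ and, at the current point $x$,
$$l_j(d)=g_j(x)+\langle\nabla g_j(x),d\rangle .$$

The algorithm involves two maps. The map $d^1(\cdot)$ is continuous and vanishes at KKT points. At every other feasible point it has negative inner product with $\nabla f$ and with each active constraint gradient. The choice suggested in [8] is the solution of

$$\min_{d^1}\ \tfrac12\|d^1\|^2+\max\{\langle\nabla f(x),d^1\rangle,\ \max_j l_j(d^1)\}. \tag{2.1}$$

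The map $\rho(\cdot)$ has values in $[0,1]$ and equals one for large arguments. It is bounded away from zero outside each neighborhood of zero, and $\rho(d^0)=O(\|d^0\|^2)$. Maps with these properties will be called *admissible*.

**Algorithm 2.1** ([8], with the update of [10]).

*Parameters.* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\tau\in(2,3)$, $\kappa\in(0,1)$, $\bar C>0$.

*Data.* $x_0\in X$ and a symmetric positive definite matrix $H_0$. Below, $x=x_k$ and $H=H_k$.

*Step 1. Search arc.*

i. Let $d^0$, with multiplier vector $\mu$, solve
$$\min\ \tfrac12\langle d^0,Hd^0\rangle+\langle\nabla f(x),d^0\rangle\quad\text{s.t. } l_j(d^0)\le0\ \ \forall j. \tag{2.2}$$
Stop if $d^0=0$.

ii. With $\rho=\rho(d^0)$ and $d^1=d^1(x)$, set $d=(1-\rho)d^0+\rho d^1$.

iii. Let $D$ solve
$$\begin{aligned}\min\ \ &\tfrac12\langle D,HD\rangle+\langle\nabla f(x),D\rangle\\ \text{s.t. }\ &g_j(x+d)+\langle\nabla g_j(x),D-d\rangle\le-\|d\|^\tau\ \ \forall j.\end{aligned} \tag{2.3}$$
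If there is no solution, or if $\|D-d\|\ge\min\{\|d\|,\bar C\}$, discard the correction by setting $D=d$.

*Step 2. Arc search.* Put $x(t)=x+td+t^2(D-d)$. Let $t_k$ be the first $t\in\{1,\beta,\beta^2,\dots\}$ such that
$$f(x(t))\le f(x)+\alpha t\langle\nabla f(x),d\rangle,\qquad g_j(x(t))\le0\ \ \forall j. \tag{2.4}$$

*Step 3. Updates.* Set $x_{k+1}=x(t_k)$ and
$$s=x_{k+1}-x,\qquad q=\langle s,Hs\rangle,\qquad \gamma=\nabla_xL(x_{k+1},\mu)-\nabla_xL(x,\mu).$$
Let $\theta=1$ if $\langle s,\gamma\rangle\ge\kappa q$, and otherwise let
$$\theta=\frac{(1-\kappa)q}{q-\langle s,\gamma\rangle}. \tag{2.5}$$
With $r=\theta\gamma+(1-\theta)Hs$, set
$$H_{k+1}=H-\frac{Hss^TH}{q}+\frac{rr^T}{\langle s,r\rangle}. \tag{2.6}$$
□

Powell's value of $\kappa$ is $0.2$. When (2.5) is used, $\langle s,r\rangle=\kappa q$. In both cases the update preserves positive definiteness.

## 3. Convergence results

### 3.1. Failure of global convergence

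Write $x=(z,y,v)\in\mathbb R^3$. Up to a linear change of variables and a scale factor, the example is

$$f=z+\frac\delta2\big(z^2+y^2+(v+by)^2\big),\qquad g_1=y-z^2,\qquad g_2=v+ay+z^2, \tag{3.1}$$

with suitable $a,b$ and a small $\delta>0$. The two constraint gradients are independent everywhere. At the origin, $\nabla f=(1,0,0)$ is not in their span.

The mechanism is as follows. The concave constraint $g_1$ gives the Lagrangian negative curvature along each step. Damping then makes $H_k$ grow in one direction while its determinant decreases. The resulting ill-conditioning makes the correction $D-d$ of the same order as $d$, so that the end of the arc violates the convex constraint $g_2$. The step is therefore shortened, and the iterates move slowly enough for the growth of $H_k$ to keep pace.

We look for a run with a constant step size $t\in\{\beta,\beta^2,\dots\}$ in which, for some $\lambda\in(0,1)$,

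$$x_k=T^k\hat x_k,\qquad H_k=\lambda^kT^{-k}\hat H_kT^{-k},\qquad T=\operatorname{diag}(\lambda,\lambda^2,\lambda^2), \tag{3.2}$$

where $\hat x_k$ and $\hat H_k$ converge. Note that $g_j(T^kx)=\lambda^{2k}g_j(x)$. Also, $\lambda^{-k}f(T^kx)$ equals

$$\hat f(x)=z+\frac{\eta_0}2z^2+\frac\eta2\big(y^2+(v+by)^2\big)$$

with $\eta_0=\delta\lambda^k$ and $\eta=\delta\lambda^{3k}$.

Accordingly, a *state* is a tuple $S=(x,P,p,M)$, where $P$ is a symmetric $2\times2$ matrix, $p\in\mathbb R^2$ and $M\in\mathbb R$. It represents the point $x$ and the matrix

$$H(S,\eta)=\begin{pmatrix}P&\eta p\\ \eta p^T&\eta M\end{pmatrix}.$$

The tilt $\Delta\in\mathbb R^3$ and the margin $\zeta\in\mathbb R$ are treated as parameters, and we put $\pi=(\eta_0,\eta,\Delta,\zeta)$. With $H=H(S,\eta)$, the next state $S^+=\Phi(S,\pi)$ is defined in four steps.

(i) Find $d^0,\mu_1$ from
$$Hd^0+\nabla\hat f(x)+\mu_1\nabla g_1(x)=0,\qquad l_1(d^0)=0.$$

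(ii) With $d=d^0+\Delta$, find $D,\tilde\mu_1,\tilde\mu_2$ from
$$HD+\nabla\hat f(x)+\tilde\mu_1\nabla g_1(x)+\eta\tilde\mu_2\nabla g_2(x)=0,$$
$$g_j(x+d)+\langle\nabla g_j(x),D-d\rangle=-\zeta,\quad j=1,2.$$

(iii) With $s=td+t^2(D-d)$, compute $H^+$ by (2.5)-(2.6), using the Lagrangian $\hat f+\mu_1g_1$.

(iv) Define $S^+$ by $x^+=T^{-1}(x+s)$ and $H(S^+,\lambda^3\eta)=\lambda^{-1}TH^+T$.

The third rows of the vector equations in (i) and (ii), and of the matrix equation in (iv), contain the factor $\eta$. We cancel it, so that $\Phi$ is also defined for $\eta=0$.

The first proposition provides a fixed point at which the choices built into $\Phi$ are those of the algorithm.

**Proposition 3.1.** For every sufficiently small power $t$ of $\beta$, there exist $\lambda\in(0,1)$, numbers $a,b$ and a state $S^*$ such that $\Phi$ is smooth near $(S^*,0)$ and $\Phi(S^*,0)=S^*$. The matrix $P$ of $S^*$ is positive semidefinite of rank one. At $(S^*,0)$, and hence nearby, the following hold.

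a) $g_1(x)<0$, $g_2(x)<0$, $\mu_1>0$ and $l_2(d^0)<0$.

b) $\tilde\mu_1>0$ and $\tilde\mu_2>0$.

c) $g_2(x(t'))>0$ for every trial step $t'>t$, while (2.4) holds strictly for $\hat f$ at $t$.

d) $\langle s,\gamma\rangle<0<q$.

e) $|\langle\nabla g_2(x),d^0\rangle|>10\,|g_2(x)|$. □

The fixed point is not itself a run, since its matrix is singular and its tilt and margin are zero. The next proposition is used to restore these features. It requires no knowledge of the spectrum.

**Proposition 3.2.** Let $\Phi_0$ be a twice continuously differentiable map near a fixed point $S^*\in\mathbb R^N$, with Jacobian $A$ there. Let $\vartheta\in(0,1)$ differ from the moduli of all eigenvalues of $A$. Let $\xi$ lie in the spectral subspace of the eigenvalues of modulus less than $\vartheta$. Then there is $K>0$ such that the following holds for all small $h>0$. Put
$$\Omega_h=\big\{(S_k)_{k\ge0}:\ \|S_k-S^*-hA^k\xi\|\le Kh^2\vartheta^k\ \ \forall k\big\},$$
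with the topology of uniform convergence. If the maps $E_k:\Omega_h\to\mathbb R^N$ are continuous and $\|E_k\|\le h^2\vartheta^k$, then some $\mathbf S=(S_k)\in\Omega_h$ satisfies
$$S_{k+1}=\Phi_0(S_k)+E_k(\mathbf S)\qquad\forall k.$$
□

These two propositions lead to the main result.

**Theorem 3.3.** Let the parameters of Algorithm 2.1 be arbitrary and let $d^1$ be given by (2.1). Let $\rho$ be admissible, continuous near zero and $O(\|d^0\|^\nu)$ for some $\nu>2$. Then there are quadratic functions $f,g_1,g_2$ on $\mathbb R^3$, a point $x_0$ and a number $\lambda\in(0,1)$ with the following properties.

i) $f$ is strongly convex, $g_1$ is concave, $g_2$ is convex, and $\nabla g_1,\nabla g_2$ are linearly independent everywhere.

ii) Started from $x_0$ and $H_0=I$, the algorithm generates an infinite sequence of strictly feasible points. The step size is constant and no correction is discarded.

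iii) The sequence converges to a point $x^*$. The vectors $\nabla f,\nabla g_1,\nabla g_2$ are linearly independent at $x^*$ and at every $x_k$. In particular, $x^*$ is not a KKT point.

iv) $\|x_k-x^*\|$, $\|\mu_k\|$ and $\|H_k\|$ are of exact order $\lambda^k$, $\lambda^{-k}$ and $\lambda^{-3k}$, respectively. □

### 3.2. Convex problems

Only one function in the example is nonconvex. The next result shows that there must be one.

**Theorem 3.4.** Suppose that A1 and A3 hold, and that $f$ and the $g_j$ are convex and twice continuously differentiable. Suppose that Algorithm 2.1, with any admissible $d^1(\cdot)$ and $\rho(\cdot)$, generates a bounded infinite sequence $\{x_k\}$. Then every accumulation point solves $(P)$. □

The difficulty here is that the multipliers in (2.2), and with them the curvature of the Lagrangian, are not known to be bounded. The proof overcomes this by using the condition $\tau<3$ and the fact that (2.2) and (2.3) have the same objective.

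## 4. The implemented algorithm

The description of FSQP in [8, Section 4] changes Step 1 in three ways. First, $d^1$ solves

$$\min_{d^1}\ 0.05\|d^0-d^1\|^2+\max\{\langle\nabla f(x),d^1\rangle,\ \max_jl_j(d^1)\}. \tag{4.1}$$

Second,

$$\rho=\frac{\|d^0\|^{2.1}}{\|d^0\|^{2.1}+\max\{0.5,\|d^1\|^{2.5}\}}. \tag{4.2}$$

Third, the margin $\|d\|^\tau$ in (2.3) becomes $\min\{0.01\|d\|,\|d\|^{2.5}\}$, and constraint $j$ is included in (2.3) only if

$$\mu_j>0\quad\text{or}\quad g_j(x)\ge-0.1\|\nabla g_j(x)\|\,\|d^0\|. \tag{4.3}$$

The code uses $\alpha=10^{-7}$, $\beta=0.5$ and $H_0=I$.

**Theorem 4.1.** For all $\alpha\in(0,\frac12)$ and $\beta,\kappa\in(0,1)$, the conclusions of Theorem 3.3 hold for Algorithm 2.1 with these three changes. □

The stopping test in [8] asks that $\|\nabla_xL(x_k,\mu_k)\|$ be small. By iii) and iv), this quantity is bounded away from zero and tends to infinity, although the steps tend to zero.

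All decisions along the run rest on strict inequalities, so any finite part of it depends continuously on $x_0$. Hence there is a fixed tolerance such that, for every $N$, the test fails during the first $N$ iterations for all starting points in some neighborhood of $x_0$.

The proof takes $t$ small in order to cover all parameter values. As an illustration, not used in the proofs, take $\kappa=0.2$ and $t=\beta=0.5$. Equation (A.1) below then has a root $\lambda\approx0.7126$, with $\sigma_1\approx1.49$ and $Z\approx0.05$. This corresponds to one halving per iteration and growth of $\|H_k\|$ by a factor of about $2.76$.

## 5. Concluding remarks

For the damped BFGS update, assumption (1.1) can be removed from the global convergence theorem of [8] for smooth convex problems with bounded iterates. It cannot be removed once a single concave quadratic constraint is allowed.

The coefficients and starting point of the example come from a fixed point theorem. We do not claim that jamming occurs on an open set of starting points, or that it persists indefinitely under rounding errors. Theorem 3.3 does not cover a tilt of order exactly two, and Theorem 3.4 is not proved for the formulas of Section 4. We also do not know whether jamming can occur with smooth convex constraints and a smooth nonconvex objective.

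## Appendix. Proofs

A bar over a vector of $\mathbb R^3$ denotes its first two components. For small $t$ and $\lambda\in[\sqrt{1-t},\,1-t/2]$, define

$$\varphi=\sqrt{\kappa/\lambda^3},\qquad c=\frac{1-\varphi}{\varphi t},\qquad \omega=\frac1{2+2c},\qquad u=\frac{1-\lambda}t,\qquad w=\frac{2(1-\varphi)u^2}{\varphi-\kappa}.$$

Let $u_0$ be the positive root of $u_0+t\omega u_0^2=u$, and put

$$u_1=u_0+\omega u_0^2,\qquad \sigma_1=u_0/\omega-w,\qquad Z=1-2u_1+u_0^2.$$

**Lemma A.1.** For every sufficiently small $t>0$ there is $\lambda\in(\sqrt{1-t},\,1-t/2)$ such that

$$(\lambda^2-1+t)\sigma_1=t^2(u^2-u_0^2), \tag{A.1}$$
$$\kappa<\varphi<1,\qquad \sigma_1>1,\qquad Z>0,\qquad \omega u_0<1. \tag{A.2}$$

*Proof.* As $t\to0$, uniformly for $\lambda$ in the closed interval, we have $\varphi\to\sqrt\kappa$, $\omega\to0$ and $u,u_0,u_1\to\frac12$, while $w$ stays bounded. Thus $\sigma_1\to\infty$ and $Z\to\frac14$, so (A.2) holds on the whole interval for small $t$.

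The left side of (A.1) minus the right side is continuous in $\lambda$. It is negative at $\lambda=\sqrt{1-t}$, since $u>u_0$. At $\lambda=1-t/2$ it equals $t^2(\sigma_1/4-1/4+u_0^2)>0$. □

**Proof of Proposition 3.1.**

Take $\lambda$ from Lemma A.1. Let $\sigma_2>0$ be a small number, to be fixed below, and set

$$y=1-\sigma_1,\qquad a=\frac{1+\sigma_2}{\sigma_1-1},\qquad V=(a+1)Z,\qquad \Gamma=\frac{c(1-\lambda^2)}{1-\lambda^3}.$$

Then $y<0$, and $a$, $V$, $\Gamma$ are positive. Define $b$ by

$$(1+\Gamma)\,by=-\frac{tV}{1-t}. \tag{A.3}$$

With $\ell=(2c,1)^T$, the state $S^*$ is

$$x=(1,y,0),\qquad P=\frac\omega w\,\ell\ell^T,\qquad p=-\frac{\Gamma by}{w}\,\ell,\qquad M=1.$$

At this point $g_j(x)=-\sigma_j<0$ for $j=1,2$.

*The linear systems.* At $(S^*,0)$ the systems in (i) and (ii) are block triangular. Their common leading block is $P$ bordered by $(-2,1)$. It is nonsingular because $\ell$ is not orthogonal to the tangent vector $(1,2)$. The third rows read

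$$\langle p,\bar d^0\rangle+d^0_v+by=0,\qquad \langle p,\bar D\rangle+D_v+by+\tilde\mu_2=0. \tag{A.4}$$

The first of these determines $d_v^0$. In (ii), the equation for $g_2$ determines $D_v$, and (A.4) then determines $\tilde\mu_2$. So both systems are nonsingular. Their solutions are

$$d^0=\Big(-u_0,\ 2cu_0-w,\ \frac{tV}{1-t}\Big),\qquad D=(-u_1,\ 2cu_1-w,\ -V), \tag{A.5}$$
$$\mu_1=\tilde\mu_1=\omega,\qquad \tilde\mu_2=\frac V{1-t}.$$

To check this, note that $\langle\ell,\bar d^0\rangle=\langle\ell,\bar D\rangle=-w$. The first two rows of both systems thus reduce to
$$-\omega(2c,1)+(1,0)+\omega(-2,1)=0,$$
and (A.4) follows from (A.3). Next, $l_1(d^0)=0$ and $l_1(D)=u_0^2$, which are the two equations for $g_1$. Finally, $g_1+g_2=v+(a+1)y$ is linear and $y+D_y=Z$. Hence the sum of the two constraint equations in (ii) reads $-V+(a+1)Z=0$. This verifies (A.5) and proves b).

*The arc.* Put $u(t')=u_0+t'\omega u_0^2$, so that $u(t)=u$. Since $x(t')=x+t'(1-t')d^0+t'^2D$ and $l_j(D)=-(-1)^ju_0^2$, we have

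$$g_j(x(t'))=-(1-t')\sigma_j+t'(1-t')\,l_j(d^0)+(-1)^jt'^2\big(u(t')^2-u_0^2\big). \tag{A.6}$$

At $t'=t$ the step is $s=t(-u,\,2cu-w,\,0)$. So $x(t)$ has first component $\lambda$ and third component $0$. By (A.6) and (A.1), $g_1(x(t))=-\lambda^2\sigma_1$. Therefore $x(t)=Tx$, that is, $x^+=x$. In particular $x(t)$ is strictly feasible. The descent test holds strictly because $-tu<-\alpha tu_0$.

The function
$$B(t')=\frac{t'(u(t')^2-u_0^2)}{1-t'}$$
is positive and strictly increasing on $(0,1)$, and does not depend on $\sigma_2$. Inserting $g_2(x(t))=-\lambda^2\sigma_2$ in (A.6) gives

$$l_2(d^0)=-B(t)-\frac{\lambda^2-1+t}{t(1-t)}\,\sigma_2<0,$$

which completes a).

By (A.6), $g_2(x(1))=u_1^2-u_0^2>0$. For $t<t'<1$, as $\sigma_2\to0$,
$$g_2(x(t'))\to t'(1-t')\big(B(t')-B(t)\big)>0.$$
Also $\langle\nabla g_2(x),d^0\rangle=l_2(d^0)+\sigma_2\to-B(t)\ne0$. Only finitely many trial steps exceed $t$, so c) and e) hold once $\sigma_2$ is fixed small enough.

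*The update.* For general $(S,\pi)$, the third components of $Hs$ and $r$ are $\eta\psi$ and $\eta\psi'$, where
$$\psi=\langle p,\bar s\rangle+Ms_v,\qquad \psi'=\theta(s_v+bs_y)+(1-\theta)\psi .$$
With $\bar T=\operatorname{diag}(\lambda,\lambda^2)$, steps (iii) and (iv) become

$$\begin{aligned}
P^+&=\lambda^{-1}\bar T\Big(P-\frac{\overline{Hs}\,\overline{Hs}^{\,T}}q+\frac{\bar r\bar r^T}{\kappa q}\Big)\bar T,\\
p^+&=\lambda^{-2}\bar T\Big(p-\frac{\psi\,\overline{Hs}}q+\frac{\psi'\bar r}{\kappa q}\Big),\\
M^+&=M+\eta\,\frac{\psi'^2/\kappa-\psi^2}q .
\end{aligned}\tag{A.7}$$

At $(S^*,0)$,
$$\overline{Hs}=-t\omega\ell,\qquad q=t^2\omega w,\qquad \bar\gamma=(2\omega tu,0),\qquad \langle s,\gamma\rangle=-2\omega t^2u^2.$$
This proves d). It also shows that no denominator vanishes, so the rational map $\Phi$ is smooth near $(S^*,0)$.

By (2.5) and the definition of $w$,
$$\theta=\frac{(1-\kappa)w}{w+2u^2}=1-\varphi=c\varphi t .$$
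Hence $\bar r=-\varphi t\omega\,(2c\lambda,1)$, and so $\bar T\bar r=-\varphi t\omega\lambda^2\ell$. Moreover $\psi=t\Gamma by$ and
$$\psi'=\varphi t\,by\,\big(\Gamma-c(1-\lambda^2)\big)=\varphi t\lambda^3\Gamma by .$$

In each of the first two lines of (A.7), the first two terms in parentheses cancel. The remaining terms give
$$P^+=\frac{\lambda^3\varphi^2}\kappa P=P,\qquad p^+=\frac{\lambda^3\varphi^2}\kappa\,p=p .$$
Since $M^+=M$, the state $S^*$ is fixed. □

**Proof of Proposition 3.2.**

Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues of modulus less than and greater than $\vartheta$. There are $0<\vartheta_-<\vartheta<\vartheta_+$ and $C$ such that
$$\|A^i\Pi_-\|\le C\vartheta_-^i,\qquad \|A^{-i}\Pi_+\|\le C\vartheta_+^{-i}\qquad(i\ge0),$$
where inverses are taken on the range of $\Pi_+$.

For $\mathbf S\in\Omega_h$ put $Y_k=S_k-S^*$ and
$$N_k=\Phi_0(S_k)-S^*-AY_k+E_k(\mathbf S).$$
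If $h$ is small and $Kh\le1$, then $\|Y_k\|\le C_1h\vartheta^k$, and hence $\|N_k\|\le C_2h^2\vartheta^k$. The constants do not depend on $K$ or $h$. Define a new sequence by

$$S_k'=S^*+hA^k\xi+\sum_{i<k}A^{k-1-i}\Pi_-N_i-\sum_{i\ge k}A^{k-1-i}\Pi_+N_i .$$

Together the two sums have norm at most $C_3h^2\vartheta^k$, with $C_3$ independent of $K$ and $h$. Choose $K=C_3$. Then $\mathbf S\mapsto\mathbf S'$ maps $\Omega_h$ into itself, and it is continuous because all the tails are uniformly small.

The set $\Omega_h$ is convex, and it is compact because $\vartheta^k\to0$. Schauder's theorem gives a fixed point. That point satisfies $Y_{k+1}=AY_k+N_k$, as required. □

**Proof of Theorems 3.3 and 4.1.**

For Theorem 4.1 put $\nu=2.1$ and $\tau=2.5$. Take $t,\lambda,a,b,S^*$ from Proposition 3.1, and let $\Phi_0=\Phi(\cdot,0)$, with Jacobian $A$ at $S^*$. Choose $\vartheta$, different from the moduli of the eigenvalues of $A$, with
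$$\max\{\lambda,\lambda^{\nu-2},\lambda^{\tau-2}\}<\vartheta<1 .$$
Three small positive numbers $h,\delta,\epsilon$ will be chosen, in this order.

*1. A positive definite initial matrix.* The BFGS formula multiplies the determinant by $\langle s,r\rangle/q$. This is a rational identity, so it also holds for singular or indefinite matrices. By (A.7), the function $G(S)=\det P$ therefore satisfies $G\circ\Phi_0=\kappa\lambda^4G$ near $S^*$.

The differential $G'$ of $G$ at $S^*$ is nonzero, since $P$ has rank one, and it satisfies $G'(A-\kappa\lambda^4I)=0$. As $\kappa\lambda^4<\vartheta$, the matrix $A-\kappa\lambda^4I$ is invertible on the range of $\Pi_+$, so $G'$ vanishes there. We can thus choose $\xi$ in the range of $\Pi_-$ with $G'\xi=1$.

For this $\xi$, every sequence in $\Omega_h$ has $\det P_0=h+O(h^2)$. Fix $h$ small. Then $P_0$ is positive definite and $M_0\ge\frac12$, uniformly on $\Omega_h$. For small $\delta$, the Schur complement $\delta(M_0-\delta p_0^TP_0^{-1}p_0)$ is positive. Consequently, as $\mathbf S$ ranges over $\Omega_h$, the matrix
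$$H_0=H(S_0,\delta)$$
ranges over a compact set of positive definite matrices.

*2. The problem.* Given $\mathbf S\in\Omega_h$, let $R=H_0^{1/2}$. From the functions (3.1) define

$$x^\circ=\epsilon Rx,\qquad f^\circ(x^\circ)=\epsilon^2f(x),\qquad g_j^\circ(x^\circ)=\epsilon^2g_j(x). \tag{A.8}$$

A matrix $H^\circ$ for this problem corresponds to $H=RH^\circ R$ for (3.1). In particular, $H_0$ corresponds to the identity.

The program (2.2), the tests (2.4) and the update are invariant under (A.8) and under the scaling (3.2). So is (2.3), once $d$ and the margin are given. It remains to express the tilt and the margin in the scaled variables.

Let $\hat x_k$ be the point of $S_k$. Let $\hat d^0_k$ be given by step (i) at $S_k$, with $\eta_0=\delta\lambda^k$ and $\eta=\delta\lambda^{3k}$. For problem (A.8), take the feasible point $\epsilon RT^k\hat x_k$ and the direction $d_k^{0\circ}=\epsilon RT^k\hat d_k^0$. From these, compute $d_k^{1\circ}$, $\rho_k$, the tilted direction $d_k^\circ$ and the margin $\zeta_k^\circ$ by the rules of the algorithm. Set

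$$\Delta_k=(\epsilon RT^k)^{-1}\rho_k(d_k^{1\circ}-d_k^{0\circ}),\qquad \zeta_k=\epsilon^{-2}\lambda^{-2k}\zeta_k^\circ,$$
$$\pi_k=(\delta\lambda^k,\ \delta\lambda^{3k},\ \Delta_k,\ \zeta_k).$$

The minimizers of the strongly convex problems (2.1) and (4.1) depend continuously on their data. So, for small $\epsilon$, $\pi_k$ is a continuous function of $(S_0,S_k)$.

At a feasible point, comparison with $d^1=0$ gives $\|d^1\|\le2\|\nabla f\|$ in (2.1), and $\|d^1\|\le2\|d^0\|+20\|\nabla f\|$ in (4.1). With constants that depend on $h$ and $\delta$, but not on $k$, $\epsilon$ or $\mathbf S$, we obtain
$$\|d_k^{0\circ}\|\le C\epsilon\lambda^k,\qquad \|d_k^{1\circ}\|\le C\epsilon,\qquad \rho_k\le C\epsilon^\nu\lambda^{\nu k},\qquad \|d_k^\circ\|\le C\epsilon\lambda^k .$$
Since $\|T^{-k}\|=\lambda^{-2k}$, it follows that
$$\|\Delta_k\|\le C\epsilon^\nu\lambda^{(\nu-2)k},\qquad 0\le\zeta_k\le C\epsilon^{\tau-2}\lambda^{(\tau-2)k}.$$

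Choosing $\delta$ and then $\epsilon$ small, we can make $\sup_k\vartheta^{-k}\|\pi_k\|$ as small as we wish. Then the continuous maps
$$E_k(\mathbf S)=\Phi(S_k,\pi_k)-\Phi_0(S_k)$$
satisfy $\|E_k\|\le h^2\vartheta^k$. Proposition 3.2 yields $\mathbf S\in\Omega_h$ with

$$S_{k+1}=\Phi(S_k,\pi_k)\qquad\forall k. \tag{A.9}$$

We fix this sequence and the corresponding problem (A.8), and start from $\epsilon R\hat x_0$ and the identity matrix. Property i) is clear.

*3. No correction is discarded.* For a positive semidefinite matrix $H$, write $|e|_H=\langle e,He\rangle^{1/2}$. Let $U_k=\lambda^{-k}T^k=\operatorname{diag}(1,\lambda^k,\lambda^k)$. The condition $\|D_k^\circ-d_k^\circ\|<\|d_k^\circ\|$ is equivalent to

$$|U_k\hat d_k|_{H_0}-|U_k(\hat D_k-\hat d_k)|_{H_0}>0, \tag{A.10}$$

where $\hat d_k,\hat D_k$ are the vectors of step (ii) at $(S_k,\pi_k)$.

Replace $H_0$ by $H(S^*,0)$, and $\hat d_k,\hat D_k$ by the vectors (A.5). The left side of (A.10) becomes
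$$\sqrt{\omega/w}\,\Big(2cu_0(1-\omega u_0)(1-\lambda^k)+w\lambda^k\Big),$$
which by (A.2) has a positive lower bound independent of $k$. The matrices $U_k$ are bounded, and $|e|_H$ is uniformly continuous on bounded sets. So (A.10) holds for all $k$ when $h,\delta,\epsilon$ are small. Also $\|D_k^\circ-d_k^\circ\|\le C\epsilon<\bar C$.

*4. The sequence is a run of the algorithm.* Suppose that the $k$th point and matrix of the algorithm correspond to $S_k$ through (A.8) and (3.2), with $\hat H_k=H(S_k,\delta\lambda^{3k})$. This is true for $k=0$. The matrix is positive definite, so both quadratic programs are strictly convex. Their multipliers are unique because the constraint gradients are independent. We apply Proposition 3.1 at $(S_k,\pi_k)$.

By a), the solution of (i) satisfies the optimality conditions of (2.2), with multiplier $(\mu_1,0)$. It is nonzero by e). The tilt and margin of the algorithm are therefore $\Delta_k$ and $\zeta_k$.

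In the case of Theorem 4.1, rule (4.3) selects $g_1$ because $\mu_1>0$. It selects $g_2$ by the Cauchy-Schwarz inequality and e), which is invariant under both scalings.

By b), the solution of (ii) solves (2.3), and by part 3 it is retained. By c), the search returns $t$. By d), formula (2.5) is used. So, by (A.9), the next point and matrix correspond to $S_{k+1}$. Induction proves ii).

*5. The limit.* Since $S_k\to S^*$, the points $T^k\hat x_k$ tend to zero at exact order $\lambda^k$. On a fixed bounded set containing them, the functions (3.1) satisfy
$$\det(\nabla f,\nabla g_1,\nabla g_2)=1+O(\delta).$$
This proves iii).

The first multiplier is $\lambda^{-k}(\omega+o(1))$ and the second is zero. By (3.2), all entries of $H_k$ are $O(\lambda^{-3k})$, and its $(y,y)$ entry is $\lambda^{-3k}(\omega/w+o(1))$. These orders are preserved by (A.8), which proves iv). □

**Proof of Theorem 3.4.**

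All accumulation points have the same objective value. By convexity it suffices to show that one of them is a KKT point. Suppose that none is. No iterate is a KKT point either, since $d_k^0\neq0$. By compactness and the properties of $d^1(\cdot)$, there is $c_0>0$ such that, for all $k$,

$$\langle\nabla f(x_k),d_k^1\rangle\le-c_0,\qquad \langle\nabla g_j(x_k),d_k^1\rangle\le-c_0\ \ \text{ whenever } g_j(x_k)\ge-c_0. \tag{A.11}$$

Below, $c$ and $C$ denote positive constants independent of $k$, and the index $k$ is mostly omitted. We write $|\mu|=\sum_j\mu_j$.

*1. The directions tend to zero.* This part follows [8]. If $d_k^0$ does not tend to zero, then $\rho_k\ge\underline\rho>0$ on a subsequence. The vectors $d_k$ and $D_k$ are bounded, because $\rho=1$ when $d^0$ is large. On the subsequence we have $\langle\nabla f(x),d\rangle\le-\underline\rho c_0$, and
$$l_j(td)\le-t\underline\rho c_0\qquad\text{for } 0\le t\le1 \text{ and } g_j(x)\ge-c_0 .$$
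Thus (2.4) holds for all $t$ below a fixed positive threshold. Then $f$ decreases by a fixed amount infinitely often, which is impossible.

So $\epsilon:=\|d^0\|\to0$. It follows that $\rho=O(\epsilon^2)$, $\|d\|/\epsilon\to1$ and $\|D\|\le2\|d\|$. From now on $k$ is large. Constraints with $g_j(x)<-c_0$ are then inactive in (2.2), and also in (2.3) if the correction is retained.

*2. Consequences of the optimality conditions.* For (2.2), these conditions and (A.11) give

$$\begin{aligned}\langle d^1,Hd^0\rangle&\ge c_0(1+|\mu|),\\ \langle d^0,Hd^0\rangle&=-\langle\nabla f(x),d^0\rangle+\sum_j\mu_jg_j(x)\le C\epsilon.\end{aligned} \tag{A.12}$$

Suppose that the correction is retained, with multiplier vector $\tilde\mu$. The constraints of (2.3) read $l_j(D)\le-e_j$, where
$$e_j=\|d\|^\tau+g_j(x+d)-l_j(d).$$
By convexity, $c\epsilon^\tau\le e_j\le C\epsilon^2$. As above,

$$\begin{aligned}\langle d^1,HD\rangle&\ge c_0(1+|\tilde\mu|),\\ \langle D,HD\rangle&=-\langle\nabla f(x),D\rangle+\sum_j\tilde\mu_j\big(g_j(x)+e_j\big)\le C\epsilon(1+|\tilde\mu|).\end{aligned} \tag{A.13}$$

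Subtracting the two stationarity conditions and using complementarity, we get
$$0\le\langle D-d^0,H(D-d^0)\rangle=-\sum_j(\tilde\mu_j-\mu_j)\big(l_j(D)-l_j(d^0)\big)\le\sum_j(\tilde\mu_j-\mu_j)e_j .$$
Hence

$$|\tilde\mu|\ge c\,\epsilon^{\tau-2}|\mu|. \tag{A.14}$$

*3. The negative term of the update.* Let $\hat s=s/t_k=(1-t_k)d+t_kD$. By (A.12),
$$\langle d^1,Hd\rangle\ge(1-\rho)\langle d^1,Hd^0\rangle\ge c(1+|\mu|).$$
If the correction is discarded, or if $t_k\le\beta$, this and (A.13) give $\langle d^1,H\hat s\rangle\ge c(1+|\mu|)$. In the remaining case $\hat s=D$, and (A.13)-(A.14) apply. So in all cases

$$\langle d^1,H\hat s\rangle\ge c\,\epsilon^{\tau-2}(1+|\mu|). \tag{A.15}$$

The set
$$\mathcal E=\{e\in\mathbb R^n:\ \langle e,He\rangle\le C_1\epsilon\langle d^1,He\rangle\}$$
is convex and contains $0$. For a large fixed $C_1$, it contains $2d^0$ by (A.12), and $2\rho d^1$ because $\rho=O(\epsilon^2)$. It therefore contains $d$. By (A.13) it also contains $D$, and hence $\hat s$. Since $d^1$ is bounded, (A.15) yields

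$$Q:=\frac{\|Hs\|^2}q\ge\frac{\langle d^1,H\hat s\rangle^2}{\|d^1\|^2\langle\hat s,H\hat s\rangle}\ge\frac c\epsilon\langle d^1,H\hat s\rangle\ge c\,\epsilon^{\tau-3}(1+|\mu|). \tag{A.16}$$

*4. The trace.* We have $\gamma=Ws$, where $W$ is the mean Hessian of $L(\cdot,\mu)$ along the step. This matrix is positive semidefinite, with norm at most $\Lambda:=C(1+|\mu|)$. Thus $\|\gamma\|^2\le\Lambda\langle s,\gamma\rangle$ and $\theta\ge1-\kappa$. By the Cauchy-Schwarz inequality,
$$\|r\|^2\le\Big(\theta\sqrt{\Lambda\langle s,\gamma\rangle}+(1-\theta)\sqrt{Qq}\Big)^2\le\big(\theta\Lambda+(1-\theta)Q\big)\langle s,r\rangle .$$
Taking traces in (2.6), we obtain
$$\operatorname{tr}H_{k+1}\le\operatorname{tr}H_k-\theta(Q-\Lambda).$$

Since $\tau<3$ and $\epsilon\to0$, (A.16) gives $Q\ge2\Lambda$ for all large $k$. The trace then decreases by a fixed positive amount at every iteration, which contradicts positive definiteness. □
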